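\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A Short Analysis of the Shuffling Momentum Gradient Algorithm\\ for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shuffling Momentum Gradient (SMG) algorithm minimizes an average of $n$ functions by visiting them in a shuffled order and mixing each gradient with the mean gradient of the preceding epoch.
Tran, Tran-Dinh and Nguyen (2024) gave two convergence theorems for it, leading after $T$ epochs to the rates $\mathcal{O}(n^{-1/3}T^{-2/3})$ for convex and $\tilde{\mathcal{O}}(1/(nT^2))$ for strongly convex objectives.
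We derive both theorems from one elementary inequality about a single epoch.
A change of variable removes the momentum term from the epoch update, and a quadratic potential then satisfies a closed one-step recursion.
The shorter proof also gives more: it needs no condition on consecutive learning rates, its step-size limit does not depend on the momentum, and its variance terms are smaller.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f(w;i)\Big\},
\end{equation}
whose components $f(\cdot;i):\R^d\to\R$, $i\in[n]:=\{1,\dots,n\}$, are smooth and convex.
We suppose that a minimizer $w_*$ exists and write $F_*:=F(w_*)$.

\textbf{Shuffling and momentum.}
Shuffling methods solve \eqref{eq:problem} in epochs, each of which uses every component once.
Under \emph{randomized reshuffling}, the order is a fresh uniformly random permutation in each epoch.
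The SMG algorithm of Tran, Nguyen and Tran-Dinh \cite{smg} adds a momentum vector that stays frozen during an epoch.
Its convergence on convex and on strongly convex problems is the subject of Theorems~1 and~2 of Tran, Tran-Dinh and Nguyen \cite{source}.
We know of no other proof of these two results.

The proof in \cite{source} follows the distance from the iterate to $w_*$.
Each epoch changes this distance through the gradients of two epochs, so two sums of Bregman divergences have to be estimated.
One of the estimates involves three consecutive epochs, and the first two epochs need separate arguments.
The resulting recursion is not closed.
Its leftover terms cancel only after a summation over the whole run, done once for each theorem, which requires a condition $\eta_t\le\alpha\eta_{t-1}$ on the learning rates.

\textbf{Contributions.}
We give a proof in which these steps do not occur.
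SMG applies the mean gradient of an epoch in two installments, one during that epoch and one during the next.
We follow the point at which both installments have been applied.
This point moves along the mean gradient of the current epoch alone.
One distance estimate, valid in every epoch, then gives a one-step inequality (Lemma~\ref{lem:key}), and each theorem follows in a few lines.
The only result quoted without proof is the textbook inequality \eqref{eq:textbook}.

Our Theorems~\ref{thm:convex} and~\ref{thm:strong} assume only $\eta_t\le 1/(2L)$ about the learning rates, and they imply the theorems of \cite{source} with their stated constants.
We also resolve a shift of index between the statement and the proof of the convex theorem there (Remark~\ref{rem:output}).

\textbf{Related work.}
Our proof borrows from two lines of research.

\textbf{\textit{Shuffling Gradient Methods.}}
Without momentum, the rates above are found in Mishchenko, Khaled and Richt\'arik \cite{mkr} and Nguyen et al.\ \cite{unified}.
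Like \cite{source}, we take three ideas from \cite{mkr}: comparing all components at one common point, absorbing the drift within an epoch by co-coercivity, and using randomness only through the gradients at $w_*$.
Later work on the method without momentum treats the last iterate \cite{liuzhou} and much larger steps \cite{liu}; see the survey \cite{survey}.

\textbf{\textit{Momentum and Delayed Gradient Methods.}}
Auxiliary sequences that absorb momentum or delay are a known device.
They appear for the heavy-ball method in \cite{gfj} and as virtual iterates for delayed gradients in \cite{mania,stich}.
Our sequence is a virtual iterate of this kind.
Closest in technique are Qiu, Ma and Milzarek \cite{qiu}, who study reshuffling with conventional momentum on nonconvex problems.
They use a proxy iterate and a Lyapunov function that includes its squared distance to the true iterate.
What we add is the choice of auxiliary point and potential for SMG, and the resulting proof.

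\section{Shuffling Momentum Gradient Algorithm}\label{sec:algo}
Algorithm~\ref{alg:smg} is the method of \cite{smg,source}.
We write the epoch mean $\tm_t$ directly, instead of accumulating it in a running sum.
The learning rates $\eta_1,\dots,\eta_T$ are deterministic, and $0\le\beta<1$ is fixed.

\begin{algorithm}[ht]
\caption{Shuffling Momentum Gradient (SMG) \cite{smg}}\label{alg:smg}
\begin{algorithmic}[1]
\State Start from $\tw_0\in\R^d$ and $\tm_0:=0$.
\For{$t=1,\dots,T$}
\State Take a permutation $\pi^{(t)}$ of $[n]$ and put $w_0^{(t)}:=\tw_{t-1}$.
\For{$i=0,\dots,n-1$}
\State $g_i^{(t)}:=\nabla f(w_i^{(t)};\pi^{(t)}(i+1))$
\State $w_{i+1}^{(t)}:=w_i^{(t)}-\frac{\eta_t}{n}\big(\beta\tm_{t-1}+(1-\beta)g_i^{(t)}\big)$
\EndFor
\State $\tw_t:=w_n^{(t)}$ and $\tm_t:=\frac1n\sum_{i=0}^{n-1}g_i^{(t)}$
\EndFor
\State \textbf{Output:} $\hat w_T:=\tw_{t-1}$, where $t\in[T]$ is drawn independently with probability $\eta_t/\sum_{j=1}^T\eta_j$.
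\end{algorithmic}
\end{algorithm}

Adding up the first $i$ inner steps gives, for $0\le i\le n$,
\begin{equation}\label{eq:inner}
w_i^{(t)}=\tw_{t-1}-\eta_t\Big(\beta\,\frac in\,\tm_{t-1}+(1-\beta)\,\frac1n\sum_{j<i}g_j^{(t)}\Big).
\end{equation}
Thus $\tm_t$ receives the weight $(1-\beta)\eta_t$ in epoch $t$ and the weight $\beta\eta_{t+1}$ in epoch $t+1$.
With the convention $\eta_{T+1}:=0$, define
\[
z_t:=\tw_t-\beta\eta_{t+1}\tm_t\quad(0\le t\le T),
\qquad
\gamma_t:=(1-\beta)\eta_t+\beta\eta_{t+1}\quad(1\le t\le T).
\]
For $i=n$, equation \eqref{eq:inner} reads $\tw_t=z_{t-1}-(1-\beta)\eta_t\tm_t$. Hence
\begin{equation}\label{eq:z}
z_t=z_{t-1}-\gamma_t\tm_t .
\end{equation}

\section{Technical Assumptions and Key Bounds}\label{sec:key}
\subsection{Technical Assumptions}
The assumptions on \eqref{eq:problem} are those of \cite{source}. The third is used only in the strongly convex case.

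\begin{ass}[Smoothness]\label{as:smooth}
Every $f(\cdot;i)$ has an $L$-Lipschitz gradient on $\R^d$, where $L>0$.
\end{ass}
\begin{ass}[Convexity]\label{as:convex}
Every $f(\cdot;i)$ is convex.
\end{ass}
\begin{ass}[Strong convexity]\label{as:strong}
The average $F$ is $\mu$-strongly convex, where $\mu>0$.
\end{ass}

By \cite[Theorem~2.1.5]{nesterov}, a convex function $f$ with an $L$-Lipschitz gradient satisfies, for all $u,w\in\R^d$,
\begin{equation}\label{eq:textbook}
\frac1{2L}\|\nabla f(u)-\nabla f(w)\|^2\le f(u)-f(w)-\langle\nabla f(w),u-w\rangle\le\frac L2\|u-w\|^2 .
\end{equation}
The upper bound at $(u,w)$ and the lower bound at $(w_*,w)$ together give
\begin{equation}\label{eq:three}
f(u)-f(w_*)\le\langle\nabla f(w),u-w_*\rangle+\frac L2\|u-w\|^2-\frac1{2L}\|\nabla f(w)-\nabla f(w_*)\|^2 .
\end{equation}

\subsection{Basic Notations}
Let $D^2:=\E\|\tw_0-w_*\|^2$ and $\sigma^2:=\frac1n\sum_{i=1}^n\|\nabla f(w_*;i)\|^2$.
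Our potential is
\begin{equation}\label{eq:potential}
\Phi_t:=\|z_t-w_*\|^2+P_t,\qquad P_t:=\beta\eta_{t+1}^2\|\tm_t\|^2 .
\end{equation}
Since $\tm_0=0$ and $\eta_{T+1}=0$, its end values are
\[
\Phi_0=\|\tw_0-w_*\|^2\qquad\text{and}\qquad\Phi_T=\|\tw_T-w_*\|^2 .
\]
Write $h_i^{(t)}:=\nabla f(w_*;\pi^{(t)}(i+1))$, and set
\[
V_t:=\frac1n\sum_{i=0}^{n-1}\|g_i^{(t)}-h_i^{(t)}\|^2,
\qquad
S_t:=\frac1n\sum_{i=0}^{n-1}\Big\|\frac1n\sum_{j<i}h_j^{(t)}\Big\|^2 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big\|\frac1n\sum_{j<i}\big(g_j^{(t)}-h_j^{(t)}\big)\Big\|^2\le\frac in\,V_t\quad(0\le i\le n),
\qquad\text{and}\qquad \|\tm_t\|^2\le V_t .
\end{equation}
The second bound is the case $i=n$ of the first, because $\sum_{j<n}h_j^{(t)}=n\nabla F(w_*)=0$.

\subsection{Key Derivations}
Both theorems rest on the following inequality. It holds for every sequence of permutations.

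\begin{lem}\label{lem:key}
Let Assumptions~\ref{as:smooth} and~\ref{as:convex} hold, and let $0<\eta_t\le\frac1{2L}$ for all $t\in[T]$.
Then, for every $t\in[T]$ and $u\in\{z_{t-1},\tw_{t-1}\}$,
\begin{equation}\label{eq:key}
\Phi_t+2\gamma_t\big[F(u)-F_*\big]\le\Phi_{t-1}-R_t+2\gamma_t\langle\tm_t,u-z_{t-1}\rangle+\eps_t,
\end{equation}
where
\[
R_t:=\frac12P_{t-1}+\frac{(1-\beta)\eta_t}{4L}V_t
\qquad\text{and}\qquad
\eps_t:=2L(1-\beta)\gamma_t\eta_t^2S_t .
\]
\end{lem}

The proof is in Appendix~\ref{app:key}.
Randomness enters only through the standard bound $\E[S_t]\le\sigma^2/(4n)$, proved in Lemma~\ref{lem:sampling}.
Under randomized reshuffling it gives
\begin{equation}\label{eq:noise}
\E[\eps_t]\le\frac{(1-\beta)L\sigma^2}{2n}\,\gamma_t\eta_t^2 .
\end{equation}

\section{Theoretical Convergence Results}\label{sec:results}
\subsection{Convex Case: Main Result and Consequences}

\begin{thm}\label{thm:convex}
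Let Assumptions~\ref{as:smooth} and~\ref{as:convex} hold.
Run Algorithm~\ref{alg:smg} with randomized reshuffling, $0\le\beta<1$ and $0<\eta_t\le\frac1{2L}$. Then
\begin{equation}\label{eq:convex}
\E\big[F(\hat w_T)-F_*\big]\le\frac{D^2}{2(1-\beta)\sum_{t=1}^T\eta_t}
+\frac{L\sigma^2}{4n}\cdot\frac{\sum_{t=1}^T\eta_t^3}{\sum_{t=1}^T\eta_t}.
\end{equation}
\end{thm}

Theorem~1 of \cite{source} assumes $\eta_t\le\alpha\eta_{t-1}$ and $\eta_t\le1/(2L\sqrt{1+\alpha\beta})$ for some $\alpha>0$.
It asserts \eqref{eq:convex} with the factor $\frac14$ replaced by $\frac{2(1+\alpha\beta)}{3(1-\beta)}\ge\frac23$.
It is therefore contained in Theorem~\ref{thm:convex}.

\begin{proof}
Average the cases $u=\tw_{t-1}$ and $u=z_{t-1}$ of \eqref{eq:key} with the weights $(1-\beta)\eta_t/\gamma_t$ and $\beta\eta_{t+1}/\gamma_t$.
Since $F(z_{t-1})\ge F_*$ and $\tw_{t-1}-z_{t-1}=\beta\eta_t\tm_{t-1}$, we get
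\[
\Phi_t+2(1-\beta)\eta_t\big[F(\tw_{t-1})-F_*\big]
\le\Phi_{t-1}+\eps_t-R_t+2\beta(1-\beta)\eta_t^2\langle\tm_{t-1},\tm_t\rangle .
\]
By Young's inequality, the last term is at most $\frac12P_{t-1}+2\beta(1-\beta)^2\eta_t^2\|\tm_t\|^2$.
This is at most $R_t$, because $2\beta(1-\beta)\eta_t\le\frac1{4L}$ and $\|\tm_t\|^2\le V_t$. Thus
\begin{equation}\label{eq:telescope}
\Phi_t+2(1-\beta)\eta_t\big[F(\tw_{t-1})-F_*\big]\le\Phi_{t-1}+\eps_t .
\end{equation}
Summing over $t$, dropping $\Phi_T\ge0$ and using \eqref{eq:noise}, we obtain
\[
\sum_{t=1}^T\eta_t\,\E\big[F(\tw_{t-1})-F_*\big]\le\frac{D^2}{2(1-\beta)}+\frac{L\sigma^2}{4n}\sum_{t=1}^T\gamma_t\eta_t^2 .
\]
Finally, $3\eta_{t+1}\eta_t^2\le\eta_{t+1}^3+2\eta_t^3$ implies $\sum_t\gamma_t\eta_t^2\le\sum_t\eta_t^3$.
Division by $\sum_t\eta_t$ gives \eqref{eq:convex}.
\end{proof}

For the rates, we consider schedules with
\begin{equation}\label{eq:schedule}
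0<\rho\eta\le\eta_t\le\eta\le\frac1{2L}\qquad(t\in[T]),
\end{equation}
where $\rho\in(0,1]$ is fixed.
These include the constant schedule ($\rho=1$) and the exponential schedule $\eta_t=\eta\rho^{t/T}$.

\begin{cor}[Constant and exponential learning rates]
In the setting of Theorem~\ref{thm:convex}, let \eqref{eq:schedule} hold with $\eta=c\,(n/T)^{1/3}$. Then
\[
\E\big[F(\hat w_T)-F_*\big]\le\frac1{n^{1/3}T^{2/3}}\Big(\frac{D^2}{2(1-\beta)\rho c}+\frac{L\sigma^2c^2}{4}\Big).
\]
\end{cor}
\begin{proof}
Insert $\sum_t\eta_t\ge\rho\eta T$ and $\sum_t\eta_t^3\le\eta^2\sum_t\eta_t$ into \eqref{eq:convex}.
\end{proof}

\begin{rem}[Output rule]\label{rem:output}
The algorithm in \cite{source} returns $\tw_{t-1}$ with probability proportional to $\eta_t$, whereas the proof there bounds the weighted mean of $F(\tw_t)$.
Theorem~\ref{thm:convex} treats the output as stated.

The bound \eqref{eq:convex} also holds if $\tw_t$ is returned instead.
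To see this, take $u=\tw_t$ in Appendix~\ref{app:key}.
Then $u-w_i^{(t)}=-\eta_t\big(\beta\frac{n-i}n\tm_{t-1}+(1-\beta)\frac1n\sum_{j\ge i}g_j^{(t)}\big)$.
As $\sum_{j\ge i}h_j^{(t)}=-\sum_{j<i}h_j^{(t)}$, estimate \eqref{eq:drift} holds with $2V_t$ in place of $V_t$.
This adds $\gamma_tL(1-\beta)\eta_t^2V_t\le R_t$ to the right side of \eqref{eq:key}.
Since $\langle\tm_t,\tw_t-z_{t-1}\rangle=-(1-\beta)\eta_t\|\tm_t\|^2\le0$ and $\gamma_t\ge(1-\beta)\eta_t$, we obtain \eqref{eq:telescope} with $F(\tw_t)$ in place of $F(\tw_{t-1})$.
\end{rem}

\subsection{Strongly Convex Case: Main Result and Consequences}

\begin{thm}\label{thm:strong}
Let Assumptions~\ref{as:smooth}, \ref{as:convex} and~\ref{as:strong} hold.
Run Algorithm~\ref{alg:smg} with randomized reshuffling, $0\le\beta<1$ and $0<\eta_t\le\frac1{2L}$.
With $H_j:=\sum_{t=j}^T\eta_t$, we have
\begin{equation}\label{eq:strong}
\E\|\tw_T-w_*\|^2\le\frac{D^2}{1-\beta}\,e^{-\mu H_1}+\frac{L\sigma^2}{n}\sum_{j=1}^T\gamma_j\eta_j^2\,e^{-\mu H_j}.
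\end{equation}
In particular, suppose that $\eta_t\le\alpha\eta_{t-1}$ for $t\ge2$ and $\eta_t\le\frac1{2L\sqrt K}$ for $t\ge1$, where $\alpha>0$ and $K:=1+\alpha\beta(1+\mu\max_t\eta_t)$. Then
\begin{equation}\label{eq:source}
\E\|\tw_T-w_*\|^2\le\frac{D^2}{(1-\beta)\prod_{t=1}^T(1+\mu\eta_t)}
+\frac{L\sigma^2}{n}\sum_{j=1}^T\frac{(K-\beta)\,\eta_j^3}{\prod_{t=j}^T(1+\mu\eta_t)} .
\end{equation}
\end{thm}

Theorem~2 of \cite{source} is the second assertion with an extra factor $\frac43$ in the last term.
The proof, in Appendix~\ref{app:strong}, uses only the case $u=z_{t-1}$ of Lemma~\ref{lem:key}, which shows that $\Phi_t$ contracts up to the error $\eps_t$.

\begin{cor}[Constant and exponential learning rates]
In the setting of Theorem~\ref{thm:strong}, let \eqref{eq:schedule} hold with $\eta=\frac{\log(nT^2)}{\rho\mu T}$. Then
\[
\E\|\tw_T-w_*\|^2\le\frac1{nT^2}\Big(\frac{D^2}{1-\beta}+\frac{L\sigma^2\log^2(nT^2)}{(\rho\mu)^3}\Big).
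\]
\end{cor}
\begin{proof}
We have $H_j\ge\rho\eta(T-j+1)$.
Hence $e^{-\mu H_1}\le1/(nT^2)$ and $\sum_je^{-\mu H_j}\le1/(e^{\rho\mu\eta}-1)\le1/(\rho\mu\eta)$.
Insert these bounds and $\gamma_j\eta_j^2\le\eta^3$ into \eqref{eq:strong}.
\end{proof}

\begin{rem}[Choice of learning rate]
Corollaries~3 and~4 of \cite{source} leave the constant factor in $\eta$ free, but it has to be large enough relative to $1/\mu$.
For $n=1$, $\beta=0$, $F(w)=\frac\mu2w^2$ and $\eta_t=c\log T/T$, the squared error is of order $T^{-2\mu c}$.
\end{rem}

\begin{rem}[Other shuffling schemes]
Independence between epochs is never used, so both theorems hold when one uniformly random permutation is reused throughout.
For arbitrary permutations, the Cauchy--Schwarz inequality gives $S_t\le\sigma^2/2$.
Both theorems then hold with $\sigma^2/n$ replaced by $2\sigma^2$.
\end{rem}

\section{Conclusions}
Seen from the points $z_t$, an epoch of SMG is one step along that epoch's mean gradient.
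The previous epoch affects only the points where the gradients are evaluated, and the single term $P_t$ of the potential accounts for this effect.
The convex and strongly convex guarantees of \cite{source} then follow from the same one-step inequality.
We have not addressed whether SMG tolerates the much larger steps now known to be admissible without momentum \cite{liu}.

\appendix
\section{Technical Lemma: Sampling Without Replacement}
The next bound is a known consequence of \cite[Lemma~1]{mkr}.
We include the usual proof, which also appears in \cite[Lemma~2.1]{survey}.

\begin{lem}\label{lem:sampling}
If $\pi^{(t)}$ is uniformly distributed, then $\E[S_t]\le\sigma^2/(4n)$.
\end{lem}
\begin{proof}
If $n=1$, then $S_t=0$. Let $n\ge2$ and drop the superscript $(t)$.
The vectors $h_j$ are exchangeable, sum to zero and satisfy $\E\|h_j\|^2=\sigma^2$.
Hence $\E\langle h_j,h_k\rangle=-\sigma^2/(n-1)$ for $j\ne k$, and $\E\|\sum_{j<i}h_j\|^2=\frac{i(n-i)}{n-1}\sigma^2$.
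Since $\sum_{i<n}i(n-i)=n(n^2-1)/6$, we get $\E[S_t]=\frac{n+1}{6n^2}\sigma^2\le\frac{\sigma^2}{4n}$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:strong}}
\subsection{Proof of Lemma~\ref{lem:key}: Key bound}\label{app:key}
\begin{proof}
Fix $t$ and drop the superscript $(t)$.
Write $u=\tw_{t-1}-\theta\beta\eta_t\tm_{t-1}$ with $\theta\in\{0,1\}$. By \eqref{eq:inner},
\[
u-w_i=\eta_t\Big(\beta\Big(\frac in-\theta\Big)\tm_{t-1}+(1-\beta)\,\frac1n\sum_{j<i}g_j\Big).
\]
Convexity of $\|\cdot\|^2$, the bound $|\frac in-\theta|\le1$ and \eqref{eq:cs} give
\[
\|u-w_i\|^2\le P_{t-1}+(1-\beta)\eta_t^2\Big(\frac{2i}{n}V_t+2\Big\|\frac1n\sum_{j<i}h_j\Big\|^2\Big).
\]
The mean of $2i/n$ over $i=0,\dots,n-1$ is less than $1$, so
\begin{equation}\label{eq:drift}
\frac1n\sum_{i=0}^{n-1}\|u-w_i\|^2\le P_{t-1}+(1-\beta)\eta_t^2(V_t+2S_t).
\end{equation}
Apply \eqref{eq:three} to $f(\cdot;\pi(i+1))$ at $w=w_i$, average over $i$, and use \eqref{eq:drift}:
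\[
F(u)-F_*\le\langle\tm_t,u-w_*\rangle+\frac L2\Big(P_{t-1}+(1-\beta)\eta_t^2(V_t+2S_t)\Big)-\frac{V_t}{2L}.
\]
On the other hand, \eqref{eq:z}, \eqref{eq:potential} and $\|\tm_t\|^2\le V_t$ give
\[
\Phi_t\le\|z_{t-1}-w_*\|^2-2\gamma_t\langle\tm_t,z_{t-1}-w_*\rangle+(\gamma_t^2+\beta\eta_{t+1}^2)V_t .
\]
Add $2\gamma_t$ times the first of these two inequalities to the second:
\begin{align*}
\Phi_t+2\gamma_t\big[F(u)-F_*\big]
&\le\|z_{t-1}-w_*\|^2+\gamma_tLP_{t-1}+2\gamma_t\langle\tm_t,u-z_{t-1}\rangle+\eps_t\\
&\quad+\Big(\gamma_t^2+\beta\eta_{t+1}^2+\gamma_tL(1-\beta)\eta_t^2-\frac{\gamma_t}{L}\Big)V_t .
\end{align*}
Each of $\eta_t$, $\eta_{t+1}$ and $\gamma_t$ is at most $\frac1{2L}$.
So $\gamma_tL\le\frac12$, and the coefficient of $V_t$ is at most
\[
\frac{\gamma_t}{2L}+\frac{\beta\eta_{t+1}}{2L}+\frac{(1-\beta)\eta_t}{4L}-\frac{\gamma_t}{L}=-\frac{(1-\beta)\eta_t}{4L}.
\]
This is \eqref{eq:key}.
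\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}: Strongly convex objectives}\label{app:strong}
\begin{proof}
Take $u=z_{t-1}$ in \eqref{eq:key} and use $F(u)-F_*\ge\frac\mu2\|u-w_*\|^2$.
Since $\mu\le L$, we have $\mu\gamma_t\le\frac12$, and so
\[
\Phi_t\le(1-\mu\gamma_t)\|z_{t-1}-w_*\|^2+\tfrac12P_{t-1}+\eps_t\le e^{-\mu\gamma_t}\Phi_{t-1}+\eps_t .
\]
For $1\le j\le T+1$ we have $\sum_{t=j}^T\gamma_t=H_j-\beta\eta_j$, where $H_{T+1}=0$.
Also $e^{\beta\mu\eta_j}\le e^\beta\le\frac1{1-\beta}$.
Unrolling the recursion therefore gives
\[
\|\tw_T-w_*\|^2=\Phi_T\le\frac1{1-\beta}\Big(e^{-\mu H_1}\Phi_0+\sum_{j=1}^Te^{-\mu H_{j+1}}\eps_j\Big).
\]
Take expectations, and use \eqref{eq:noise} and $e^{-\mu H_{j+1}}=e^{\mu\eta_j}e^{-\mu H_j}\le2e^{-\mu H_j}$. This proves \eqref{eq:strong}.

Under the hypotheses of the second assertion, $K\ge1$, so \eqref{eq:strong} applies.
Moreover, $\gamma_j\le(1-\beta+\alpha\beta)\eta_j\le(K-\beta)\eta_j$ and $e^{\mu H_j}\ge\prod_{t=j}^T(1+\mu\eta_t)$. This proves \eqref{eq:source}.
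\end{proof}

\end{document}
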